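# Lifting Lipschitz Variational Inequalities to Hilbert Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The order-theoretic approach to variational inequalities requires a domain that is a sublattice and a map that is weakly order-Lipschitz. We ask which problems acquire these properties when the underlying space is enlarged. We show that every variational inequality with a Lipschitz map on a closed convex subset of a separable Hilbert space does. Under the Gaussian embedding into $L^2$, it becomes a problem of this type on an unbounded sublattice, with exactly the same solutions. The proof rests on two facts: each closed convex set is both a section and a projection of a convex sublattice, and each nonexpansive map extends to an order-preserving nonexpansive map. In dimension at least three, either fact characterizes the Gaussian embedding. As an application, we show that alternating projections between intersecting weakly compact convex sublattices of a separable Hilbert lattice always converge in norm if, and only if, the lattice is purely atomic.

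*Mathematics Subject Classification:* 47J20, 46B42, 47H07, 47H09, 60G15.

*Keywords:* Variational inequalities, Hilbert lattices, isotone projections, Gaussian Hilbert spaces.

## 1 Introduction

The solutions of a variational inequality with a closed convex domain $K$ and a map $F$ are the fixed points of the natural map $\Pi_K\circ(\mathrm{id}-\lambda F)$, where $\Pi_K$ is the metric projection and $\lambda>0$. Nishimura and Ok (2012) study this map in a Hilbert lattice. They show that $\Pi_K$ is order-preserving exactly when $K$ is a sublattice, sufficiency being due to Isac (1995). If, moreover, $F$ is weakly order-Lipschitz, then the natural map is order-preserving for small $\lambda$. When the lattice is separable and $K$ is weakly compact, they deduce that the solutions form a nonempty complete lattice.

These hypotheses appear to single out a narrow class of problems. A closed convex sublattice of $\mathbb R^N$ is cut out by linear inequalities with at most one positive and one negative coefficient (Queyranne and Tardella (2006)), so not even a Euclidean disk qualifies. However, the statement of a variational inequality makes no reference to an order. We are thus free to place the given Hilbert space inside a Hilbert lattice of our choosing, and to look there for a sublattice and a weakly order-Lipschitz map that reproduce the problem. For which problems can this be done, and with which embeddings? To our knowledge, the question has not been considered before. We find that it can be done for all Lipschitz problems on a separable Hilbert space, and that in dimension at least three essentially one embedding works for all domains.

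The reason is easy to see for the domain. Represent each vector $x$ by a centered Gaussian variable $Wx$, with covariances equal to inner products. Suppose that a convex set $C$ lies in the half-space $\langle e,\cdot\rangle\le0$, where $\|e\|=1$. Each $Wc$ with $c\in C$ is a nonpositive multiple of $We$ plus a term independent of $We$, so it decreases with $We$. This property survives maxima, minima and averages, and it forces a nonpositive correlation with $We$. Hence the convex sublattice generated by $W(C)$ lies in the corresponding half-space of $L^2$. Closing $W(C)$ under the lattice operations therefore does not enlarge its projection onto the original space.

There are several related constructions. Without the lattice requirement, one extra dimension suffices. Németh and Zhang (2015) use the fact that projections onto cylinders $\mathbb R^p\times C$ preserve the order of an extended Lorentz cone, and Herzog (2007) embeds one-sided Lipschitz vector fields into quasimonotone ones. Lorentz cones in dimension three or more do not induce lattice orders, so these constructions fall outside the theory above. Smale (1976) realizes arbitrary finite-dimensional dynamics on an unordered invariant set of a competitive system, and we borrow his idea of controlling the motion transversal to that set.

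The closest precedent for our treatment of maps is second quantization, which extends a *linear* contraction of a Gaussian space to a positive contraction of $L^2$ (Nelson (1973), Janson (1997)). We obtain such an extension for every nonexpansive map. This contrasts with the result of Gargiulo and Ok (2026) that Kirszbraun's theorem has no general order-preserving counterpart.

The paper is organized as follows. Section 2 defines lifts and recalls two probabilistic inequalities. Section 3 lifts closed convex sets (Theorem 3.1) and nonexpansive maps (Theorem 3.2). It then proves the converse: in dimension at least three, an embedding that lifts just the unit ball must be Gaussian (Theorem 3.3).

Section 4 lifts Lipschitz variational inequalities without changing their solutions and with dimension-free constants (Theorem 4.1). The lifted domain is unbounded, which in general cannot be avoided. For cones, a nonlinear embedding yields weakly compact sublattices instead (Theorem 4.2). Section 5 gives two applications to iterative methods.

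## 2 Preliminaries

Throughout, $H$ is a nonzero separable real Hilbert space, and convex sets are nonempty. A map is **nonexpansive** if it is 1-Lipschitz.

**Hilbert Lattices.** A Hilbert lattice $(X,\succcurlyeq)$ is a Banach lattice whose norm comes from an inner product. It is lattice isometric to some $L^2(\mu)$ (Meyer-Nieberg (1991), Corollary 2.7.5). It is **purely atomic** if it is lattice isometric to some $\ell^2(\Gamma)$. Otherwise, it has a closed vector sublattice that is lattice isometric to $L^2[0,1]$. A **sublattice** is any subset that is closed under $\vee$ and $\wedge$. The closure of a sublattice is a sublattice.

**Variational Inequalities.** For a closed convex set $C$ and a map $F$, we write $\mathrm{Sol}(C,F)$ for the set of all $x\in C$ such that $\langle F(x),y-x\rangle\ge0$ for every $y\in C$. Recall that a point $c\in C$ equals $\Pi_Cx$ iff $\langle x-c,y-c\rangle\le0$ for every $y\in C$. Consequently,
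$$\mathrm{Sol}(C,F)=\mathrm{Fix}\big(\Pi_C\circ(\mathrm{id}-\lambda F)\big)\quad\text{for every }\lambda>0.$$
A map $F$ in a Hilbert lattice is **weakly order-Lipschitz** if $\alpha\,\mathrm{id}-F$ is order-preserving for some $\alpha>0$.

We use the following results of Nishimura and Ok (2012), namely their Lemma 2.4, Corollary 2.3 and Corollary 4.3. Here $K$ is a closed convex subset of a Hilbert lattice $X$.

- **(A)** $\Pi_K$ is order-preserving iff $K$ is a sublattice.
- **(B)** If $X$ is separable and $K$ is a weakly compact sublattice, then $K$ has a greatest and a least element. Moreover, $\mathrm{Sol}(K,F)$ is a nonempty complete lattice for every weakly order-Lipschitz $F$.

**Lifts.** An **embedding** is a linear isometry $J$ from $H$ into a Hilbert lattice $X$. Thus $J^*J=\mathrm{id}$, and $JJ^*$ is the orthogonal projection onto $J(H)$.

**Definition.** A **lift** along $J$ of a closed convex set $C\subseteq H$ is a closed convex sublattice $K$ of $X$ such that $\Pi_K\circ J=J\circ\Pi_C$. A **lift** along $J$ of a nonexpansive map $T:H\to H$ is an order-preserving nonexpansive map $S:X\to X$ such that $S\circ J=J\circ T$.

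The first lemma says that $K$ lifts $C$ when $C$ is at once a section and a projection of $K$.

**Lemma 2.1.** *A closed convex sublattice $K$ is a lift of $C$ if, and only if, $J(C)\subseteq K$ and $J^*(K)\subseteq C$.*

*Proof.* For $x\in H$, $c=\Pi_Cx$ and $f\in X$, we have
$$\langle Jx-Jc,f-Jc\rangle=\langle x-c,J^*f-c\rangle .$$
If the two inclusions hold, then $Jc\in K$ and this quantity is nonpositive for every $f\in K$. Thus $\Pi_KJx=Jc$.

Conversely, let $K$ be a lift. Clearly $J(C)\subseteq K$. Given $f\in K$, take $x=J^*f$. The left side is nonpositive and the right side is $\|x-c\|^2$, so $x\in C$. ∎

**Lemma 2.2.** *If $S$ is a lift of $T$, then $J(\mathrm{Fix}\,T)\subseteq\mathrm{Fix}\,S$ and $J^*(\mathrm{Fix}\,S)=\mathrm{Fix}\,T$. When nonempty, $\mathrm{Fix}\,S$ is a closed convex sublattice.*

*Proof.* The inclusion is immediate. If $Sf=f$ and $x=J^*f$, then
$$\|JTx-f\|=\|SJx-Sf\|\le\|Jx-f\|.$$
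Since $Jx$ is the unique point of $J(H)$ nearest to $f$, we get $Tx=x$. This proves the equality.

The fixed points of a nonexpansive self-map of a Hilbert space form a closed convex set. If $f$ and $g$ are fixed by $S$, then $S(f\vee g)\succcurlyeq f\vee g$, so
$$S(f\vee g)-f\succcurlyeq f\vee g-f\succcurlyeq0 .$$
The norm of the first vector is at most that of the second. In $L^2(\mu)$ this forces them to be equal. Infima are treated likewise. ∎

**The Gaussian Embedding.** Fix an orthonormal basis $(h_i)_{i\in I}$ of $H$. Let $\gamma$ be the product of standard normal distributions on $\mathbb R^I$, and set
$$\mathcal G:=L^2(\gamma),\qquad (Wx)(\omega):=\sum_{i\in I}\langle x,h_i\rangle\,\omega_i .$$
Then $\mathcal G$ is lattice isometric to $L^2[0,1]$, and $W:H\to\mathcal G$ is an embedding. The variables $Wx$ are centered and jointly Gaussian, so orthogonal subspaces of $H$ give independent families. We identify real numbers with constant functions and put $V:=W(H)\oplus\mathbb R$.

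For $0<\rho<1$, the Ornstein–Uhlenbeck operator
$$(U_\rho f)(\omega):=\int f\big(\rho\omega+\sqrt{1-\rho^2}\,\omega'\big)\,d\gamma(\omega')$$
is a positive linear contraction of $\mathcal G$. It multiplies the $k$th Wiener chaos by $\rho^k$ (Janson (1997), Chapter 4). In particular,
$$U_\rho(Wx+t)=\rho Wx+t,\qquad \|U_\rho r\|\le\rho^2\|r\|\quad\text{for }r\perp V. \tag{1}$$

The next two inequalities are known. The first is Chebyshev's association inequality, and the second is a form of Slepian's inequality (see Kahane (1986)).

**Lemma 2.3.** *Let $\zeta$ be a random variable independent of a random vector $\eta$. Let $f,g\in\mathcal G$ be Borel functions of $(\zeta,\eta)$, with $f$ nondecreasing and $g$ nonincreasing in $\zeta$. If $\mathbb E[f\mid\eta]=0$, then $\langle f,g\rangle\le0$.*

*Proof.* Let $\zeta'$ be a copy of $\zeta$ independent of $(\zeta,\eta)$. The product $(f(\zeta,\eta)-f(\zeta',\eta))(g(\zeta,\eta)-g(\zeta',\eta))$ is nonpositive, and its expectation is $2\langle f,g\rangle$. ∎

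A function $m:\mathbb R^n\to\mathbb R$ is **submodular** if $m(a\vee a')+m(a\wedge a')\le m(a)+m(a')$ for all $a,a'$. We write $\mathbf 1:=(1,\dots,1)$.

**Lemma 2.4.** *Let $m:\mathbb R^n\to\mathbb R$ be continuous, submodular and of at most quadratic growth, with $m(a+t\mathbf 1)=m(a)$ for all $a$ and $t$. If $x_i,y_i\in H$ satisfy $\|y_i-y_j\|\le\|x_i-x_j\|$ for all $i,j$, then*
$$\mathbb E\,m(Wy_1,\dots,Wy_n)\le\mathbb E\,m(Wx_1,\dots,Wx_n).$$

*Proof.* By convolution with compactly supported smooth densities and dominated convergence, we may assume that $m$ is smooth, with derivatives of at most quadratic growth. Then $\partial_{ij}m\le0$ for $i\ne j$, and $\sum_j\partial_{ij}m=0$ for each $i$.

Let $\xi$ and $\eta$ be independent and distributed as $(Wx_i)$ and $(Wy_i)$, and put $\xi_t:=\sqrt t\,\xi+\sqrt{1-t}\,\eta$. For $0<t<1$, Gaussian integration by parts gives
$$\begin{aligned}\frac{d}{dt}\mathbb E\,m(\xi_t)&=\frac12\sum_{i,j}\big(\langle x_i,x_j\rangle-\langle y_i,y_j\rangle\big)\,\mathbb E\,\partial_{ij}m(\xi_t)\\&=-\frac14\sum_{i\ne j}\big(\|x_i-x_j\|^2-\|y_i-y_j\|^2\big)\,\mathbb E\,\partial_{ij}m(\xi_t)\ \ge\ 0 .\end{aligned}$$
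The second equality uses the vanishing of the row sums of the Hessian. ∎

## 3 Lifts of Convex Sets and Nonexpansive Maps

**Convex Sets.** The **Gaussian width** of $C$ is $w(C):=\mathbb E\sup_cWc$, where $c$ runs over a countable dense subset of $C$. It is finite for every bounded set when $H$ is finite-dimensional.

**Theorem 3.1.** *Every closed convex set $C\subseteq H$ has a lift $K$ along $W$ such that $K+\mathbb R=K$. It has a weakly compact lift along $W$ if, and only if, $w(C)<\infty$.*

*Proof.* Let $K_0$ consist of all functions
$$f=\varphi(Wc_1,\dots,Wc_n),$$
where $n\ge1$, $c_1,\dots,c_n\in C$, and $\varphi:\mathbb R^n\to\mathbb R$ is nondecreasing with $\varphi(a+t\mathbf 1)=\varphi(a)+t$. Such a $\varphi$ is 1-Lipschitz for the maximum norm, so $K_0\subseteq\mathcal G$. Concatenating lists of variables shows that $K_0$ is closed under convex combinations, $\vee$ and $\wedge$. It is also invariant under the addition of constants. Hence its closure $K$ is a closed convex sublattice with $W(C)\subseteq K=K+\mathbb R$.

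Suppose that $\|e\|=1$ and $\langle e,c\rangle\le b$ for all $c\in C$. For $f$ as above, set $\zeta:=We$ and $\eta_i:=W(c_i-\langle c_i,e\rangle e)$. Then $\zeta$ is independent of $\eta=(\eta_i)$, and
$$f-b\zeta=\varphi\Big(\big(\eta_i+(\langle c_i,e\rangle-b)\zeta\big)_{i\le n}\Big)$$
is nonincreasing in $\zeta$. Lemma 2.3 gives $\langle\zeta,f-b\zeta\rangle\le0$, that is, $\langle e,W^*f\rangle\le b$. Thus $W^*(K)$ lies in every closed half-space that contains $C$, and hence in $C$. By Lemma 2.1, $K$ is a lift.

If $w(C)<\infty$, then $\overline f:=\sup_cWc$ and $\underline f:=\inf_cWc$ belong to $\mathcal G$, because an almost surely bounded Gaussian process has a square integrable supremum (Ledoux and Talagrand (1991), Chapter 3). By Lemma 2.1, $K\cap[\underline f,\overline f]$ is a lift. It is bounded, closed and convex, hence weakly compact. Conversely, a weakly compact lift has a greatest element by (B), and this element dominates $W(C)$. ∎

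**Nonexpansive Maps.** The following is a nonlinear version of second quantization. We use the separation argument familiar from Lipschitz extension theory (Minty (1970), Ball (1992)). The point is that the resulting dual inequality is an instance of Lemma 2.4.

**Theorem 3.2.** *Every nonexpansive map $T:H\to H$ has a lift $S$ along $W$ such that $S(f+t)=Sf+t$ for all $f\in\mathcal G$ and $t\in\mathbb R$.*

*Proof.* We construct $S:\mathcal G\to\mathcal G$ with $SW=WT$ and
$$\|(Sf-Sg-t)^+\|\le\|(f-g-t)^+\|\quad\text{for all }f,g\in\mathcal G,\ t\in\mathbb R. \tag{2}$$
This suffices. Taking $t=0$ shows that $S$ is order-preserving. Adding the squares of (2) for $(f,g,0)$ and $(g,f,0)$ shows that $S$ is nonexpansive. Applying (2) to $(g+t,g,t)$ and $(g,g+t,-t)$ gives $S(g+t)=Sg+t$.

*Step 1: Finitely many constraints.* Let $p_1,\dots,p_N$ be distinct elements of $\mathcal G$, with $p_i=Wx_i$ for $i\le n$ and $p_i\notin W(H)$ for $i>n$. Assume that $x_1=0$. Let $D$ be a finite set of real numbers containing $0$, and put $A:=\{1,\dots,N\}^2\times D$.

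Let $\mathcal Q$ be the closed affine space of all $q\in\mathcal G^N$ such that $q_i=WTx_i$ for $i\le n$. For $\alpha=(i,j,t)\in A$, define
$$\Delta_\alpha(q):=\|(q_i-q_j-t)^+\|^2-\|(p_i-p_j-t)^+\|^2 .$$
We claim that some $q\in\mathcal Q$ satisfies $\Delta_\alpha(q)\le0$ for all $\alpha$.

Each $\Delta_\alpha$ is convex, continuous and bounded from below, and
$$\Delta_{(i,1,0)}(q)+\Delta_{(1,i,0)}(q)=\|q_i-WT0\|^2-\|p_i\|^2. \tag{3}$$
Thus $\max_\alpha\Delta_\alpha$ is coercive on $\mathcal Q$ and attains its minimum $\delta$. Suppose that $\delta>0$. Separate the disjoint convex sets
$$\{z\in\mathbb R^A: z\ge(\Delta_\alpha(q))_\alpha\text{ for some }q\in\mathcal Q\}\quad\text{and}\quad\{z\in\mathbb R^A:\max\nolimits_\alpha z_\alpha<\delta\}.$$
This yields a probability vector $(\pi_\alpha)$ with $\sum\pi_\alpha\Delta_\alpha\ge\delta$ on $\mathcal Q$. Since the $\Delta_\alpha$ are bounded from below, a small perturbation gives strictly positive weights such that
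$$\sum_\alpha\pi_\alpha\Delta_\alpha(q)>0\quad\text{for every }q\in\mathcal Q. \tag{4}$$

Define $Q:\mathbb R^N\to\mathbb R$ by
$$Q(z):=\sum_{(i,j,t)\in A}\pi_{(i,j,t)}\big((z_i-z_j-t)^+\big)^2 .$$
A convex function of $z_i-z_j$ is submodular, so $Q$ is convex and submodular. It is also invariant under the addition of multiples of $\mathbf 1$.

Write $z=(a,b)\in\mathbb R^n\times\mathbb R^{N-n}$. The terms indexed by $(i,1,0)$ and $(1,i,0)$ make $Q(a,\cdot)$ strictly convex, and they give $Q(a,b)\ge\kappa|b-a_1\mathbf 1|^2$ for some $\kappa>0$. Hence $Q(a,\cdot)$ has a unique minimizer $b(a)$. Since $Q(a,b(a))\le Q(a,0)$, the function $b(\cdot)$ has at most linear growth, and by uniqueness it is continuous.

The function $m(a):=Q(a,b(a))$ is therefore continuous, of at most quadratic growth, and invariant under the addition of multiples of $\mathbf 1$. It is submodular because
$$m(a\vee a')+m(a\wedge a')\le Q\big(a\vee a',b(a)\vee b(a')\big)+Q\big(a\wedge a',b(a)\wedge b(a')\big)\le m(a)+m(a').$$

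Now let $q':=(WTx_1,\dots,WTx_n)$ and $q:=(q',b(q'))$. Then $q\in\mathcal Q$, and Lemma 2.4 gives
$$\sum_\alpha\pi_\alpha\Delta_\alpha(q)=\mathbb E\,m(q')-\mathbb E\,Q(p)\le\mathbb E\,m(q')-\mathbb E\,m(Wx_1,\dots,Wx_n)\le0 .$$
This contradicts (4) and proves the claim.

*Step 2: Compactness.* If $f=Wx$, let $B_f:=\{WTx\}$. For every other $f\in\mathcal G$, let $B_f$ be the closed ball with center $WT0$ and radius $\|f\|$. The product $\prod_fB_f$ is compact in the product of the weak topologies. Each inequality in (2) defines a closed subset of it, as continuous convex functions are weakly lower semicontinuous. By Step 1 and (3), finitely many of these subsets always have a common point. Hence all of them do, and any common point is the required map $S$. ∎

**Uniqueness of the Embedding.** Let $\mathcal G_0$ be the closed vector sublattice of $\mathcal G$ generated by $W(H)$. We call an embedding $J:H\to X$ **Gaussian** if $J=\Lambda\circ W$ for some linear isometry $\Lambda:\mathcal G_0\to X$ that preserves the lattice operations.

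**Theorem 3.3.** *Let $\dim H\ge3$, and let $J$ be an embedding of $H$ into a Hilbert lattice $X$. The following are equivalent:*

*(i) The closed unit ball of $H$ has a lift along $J$.*

*(ii) Every closed convex subset of $H$ has a lift along $J$.*

*(iii) Every nonexpansive self-map of $H$ has a lift along $J$.*

*(iv) $J$ is Gaussian.*

*Proof.* [(iv)⇒(iii)] The set $X_0:=\Lambda(\mathcal G_0)$ is a closed vector sublattice of $X$. If $S$ lifts $T$ along $W$, then (A) shows that $\Lambda\circ\Pi_{\mathcal G_0}\circ S\circ\Lambda^{-1}\circ\Pi_{X_0}$ lifts $T$ along $J$.

[(iii)⇒(ii)] If $S$ lifts $\Pi_C$, then $\mathrm{Fix}\,S$ lifts $C$ by Lemmas 2.1 and 2.2.

[(ii)⇒(i)] This is trivial.

[(i)⇒(iv)] Let $K$ lift the unit ball, and fix a unit vector $e\in H$. The sets $t(K-Je)$, $t>0$, are convex sublattices that increase with $t$. The closure $M$ of their union is thus a convex cone and a sublattice. By Lemma 2.1, $\langle Je,f\rangle\le0$ for all $f\in M$.

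For any unit vector $a\perp e$, we have
$$Ja=\lim_{\theta\downarrow0}\theta^{-1}\big(J(e\cos\theta+a\sin\theta)-Je\big)\in M .$$
Therefore $M\cap(-M)$ is a closed vector sublattice that contains $J(e^\perp)$ and is orthogonal to $Je$.

Write $X=L^2(\mu)$. By the lattice version of the Stone–Weierstrass theorem, any continuous positively homogeneous $\varphi:\mathbb R^2\to\mathbb R$ is a uniform limit on the unit circle of lattice-linear expressions. It follows that
$$\langle Je,\varphi(Ja,Ja')\rangle=0\quad\text{for all orthonormal }a,a',e\in H. \tag{5}$$

Take orthonormal vectors $e_1,\dots,e_d\in H$ with $d\ge3$, and let $\xi:=(Je_1,\dots,Je_d)$. Define a measure $\sigma$, of total mass $d$, on the unit sphere of $\mathbb R^d$ by
$$\int\psi\,d\sigma:=\int_{\{\xi\ne0\}}\psi(\xi/|\xi|)\,|\xi|^2\,d\mu .$$
We show that $\sigma$ is uniform. Let $\mathcal Z$ be the space of continuous functions $\psi$ on the sphere such that $\int\psi\circ R\,d\sigma=0$ for every orthogonal matrix $R$. It is closed and invariant under the orthogonal group.

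Fix $k\ge1$, and define
$$\varphi_k(r\cos\theta,r\sin\theta):=r\cos((k-1)\theta),\qquad\psi_k(s):=s_3\,\varphi_k(s_1,s_2).$$
By (5), $\psi_k\in\mathcal Z$. The polynomial $Y_k(s):=s_3\operatorname{Re}(s_1+is_2)^{k-1}$ is harmonic and homogeneous of degree $k$. The product $\psi_kY_k$ is nonnegative and not identically zero. Hence $\psi_k$ has a nonzero component in the space $\mathcal H_k$ of spherical harmonics of degree $k$.

This component is an integral of the functions $\psi_k\circ R$ against a multiple of the character of $\mathcal H_k$, so it belongs to $\mathcal Z$. Since $\mathcal H_k$ is irreducible, $\mathcal H_k\subseteq\mathcal Z$. Thus $\sigma$ annihilates all spherical harmonics of positive degree. As spherical harmonics span a dense subspace of the continuous functions, $\sigma$ is uniform.

The measure defined in the same way from $W$ is also uniform with mass $d$, because a standard Gaussian vector is rotation invariant. So, for every lattice-linear expression $\psi$,
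$$\|\psi(Je_1,\dots,Je_d)\|^2=\int\psi^2\,d\sigma=\|\psi(We_1,\dots,We_d)\|^2 .$$
Any two elements of the vector sublattice generated by $W(H)$ can be written as such expressions in a common orthonormal family. The rule $\psi(We_1,\dots,We_d)\mapsto\psi(Je_1,\dots,Je_d)$ is therefore well defined, linear, isometric and lattice-preserving. Its continuous extension to $\mathcal G_0$ is the required $\Lambda$. ∎

**Corollary 3.4.** *If a Hilbert lattice $X$ is not purely atomic, then $H$ has an embedding into $X$ along which all closed convex sets and all nonexpansive maps lift. If $X$ is purely atomic and $\dim H\ge3$, then the unit ball of $H$ has no lift along any embedding into $X$.*

*Proof.* In the first case, $X$ contains a copy of $\mathcal G$, so there is a Gaussian embedding. The implications (iv)⇒(iii)⇒(ii) above did not use the dimension of $H$. In the second case, the measure $\sigma$ is concentrated on a countable set, so it cannot be uniform. ∎

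**Remark 3.1.** Theorem 3.3 fails for $H=\mathbb R^2$, by the doubling device of Hochbaum et al. (1993). Let $Jx:=(x_1,x_2,-x_1,-x_2)/\sqrt2\in\mathbb R^4$. Any $Je$ can be written as $v+v'$, where $J^*v=J^*v'=e/2$ and each of $v,v'$ has at most one positive and one negative coordinate. By Lemma 2.1, the sublattice
$$\{y:\langle v,y\rangle\le b/2,\ \langle v',y\rangle\le b/2\}$$
lifts the half-plane $\langle e,\cdot\rangle\le b$. Taking intersections, we can lift every closed convex set. Yet $J$ is not Gaussian, since $\mathcal G_0$ is infinite-dimensional.

## 4 Lifts of Variational Inequalities

**The Case of Lipschitz Maps.** Theorems 3.1 and 3.2 reproduce a given problem on $W(H)$, but they may create further solutions elsewhere. The next theorem eliminates these. We arrange that the natural map expands the constants and contracts the distance to $V$.

**Theorem 4.1.** *Let $C\subseteq H$ be closed and convex, and let $F:C\to H$ be $L$-Lipschitz, with $L>0$. There are a lift $K$ of $C$ along $W$ and a $6L$-Lipschitz map $\widehat F:\mathcal G\to\mathcal G$ such that:*

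*(i) $L\,\mathrm{id}-\widehat F$ is order-preserving, so $\widehat F$ is weakly order-Lipschitz;*

*(ii) $\widehat F(Wx)=WF(x)$ for every $x\in C$;*

*(iii) $\mathrm{Sol}(K,\widehat F)=W(\mathrm{Sol}(C,F))$;*

*(iv) for every $f\in K$, the point $x:=W^*f\in C$ satisfies*
$$\|x-\Pi_C(x-L^{-1}F(x))\|\le5\,\|f-\Pi_K(f-L^{-1}\widehat F(f))\|.$$

*Proof.* Extend $F$ to $H$ as $F\circ\Pi_C$, and put $T:=\mathrm{id}-L^{-1}F$. This map is 2-Lipschitz, so $x\mapsto\frac15T(\frac52x)$ is nonexpansive. Let $S$ be the lift of the latter map given by Theorem 3.2. Let $K=K+\mathbb R$ be the lift of $C$ given by Theorem 3.1. Define
$$\widehat T:=5\,S\circ U_{2/5},\qquad\widehat F:=L(\mathrm{id}-\widehat T),\qquad\Psi:=\Pi_K\circ\widehat T .$$
Then $\mathrm{Sol}(K,\widehat F)=\mathrm{Fix}\,\Psi$.

The map $\widehat T$ is order-preserving and 5-Lipschitz. This gives (i) and the Lipschitz bound on $\widehat F$. By (1), $\widehat T(Wx+t)=WTx+5t$, which gives (ii). Since $K+\mathbb R=K$, the projection $\Pi_K$ commutes with the addition of constants. Hence
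$$\Psi(Wx+t)=W\Pi_CTx+5t. \tag{6}$$
In particular, $\Psi(V)\subseteq V$ and $W(\mathrm{Sol}(C,F))\subseteq\mathrm{Fix}\,\Psi$.

Take any $f\in\mathcal G$, and write $f=v+r$, where $v=Wx+t\in V$ and $r\perp V$. Note that $x=W^*f$. Put $\varepsilon:=\|f-\Psi f\|$. By (1),
$$\|\Psi f-\Psi v\|\le5\,\|U_{2/5}\,r\|\le\tfrac45\|r\|.$$
Now consider the identity
$$(v-\Psi v)+r=(f-\Psi f)+(\Psi f-\Psi v).$$
The two terms on the left are orthogonal, because $\Psi v\in V$. So each of them has norm at most $\varepsilon+\frac45\|r\|$. It follows that $\|r\|\le5\varepsilon$, and then that $\|v-\Psi v\|\le5\varepsilon$. By (6), the last inequality reads
$$\|x-\Pi_CTx\|^2+16t^2\le25\varepsilon^2 .$$
This proves (iv). If $\varepsilon=0$, then $r=0$, $t=0$ and $x\in\mathrm{Sol}(C,F)$, which proves (iii). ∎

**Remark 4.1.** The set $K$ above contains a line, so Theorem 4.1 does not turn (B) into an existence theorem for arbitrary Lipschitz problems. Nor could any other construction along $W$ that satisfies (i) and (iii). No two distinct elements of $W(H)$ are comparable, so by (B) a weakly compact $K$ would force $\mathrm{Sol}(C,F)$ to be a singleton. The theorem shows instead that, among Lipschitz problems, the sublattice and weak order-Lipschitz hypotheses cost no generality. The real restriction in (B) is the boundedness of the sublattice.

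**The Case of Cones.** By Theorem 3.1, weakly compact lifts along $W$ exist only for sets of finite Gaussian width. For cones, we can obtain weakly compact sublattices by passing to a nonlinear embedding.

Let $\Phi$ be the standard normal distribution function. For $\|x\|<1$, set
$$\Theta(x):=2\Phi\Big(\frac{Wx}{\sqrt{1-\|x\|^2}}\Big)-1=\mathbb E_Z\operatorname{sign}\big(Wx+\sqrt{1-\|x\|^2}\,Z\big),$$
where $Z$ is an auxiliary independent standard normal variable. The argument of the sign is itself standard normal, and its covariance with $Wy$ is $\langle x,y\rangle$. Hence
$$W^*\Theta(x)=\sqrt{2/\pi}\;x. \tag{7}$$

For a closed convex cone $C\subseteq H$, let $K(C)$ be the closure in $\mathcal G$ of the set of all functions $\varphi(Wc_1,\dots,Wc_n)$, where $c_i\in C$ and $\varphi:\mathbb R^n\to[-1,1]$ is continuous and nondecreasing. As in the proof of Theorem 3.1, $K(C)$ is a closed convex sublattice. It lies in the order interval $[-1,1]$, so it is weakly compact.

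**Theorem 4.2.** *For every closed convex cone $C\subseteq H$ and every $x\in H$ with $\|x\|<1$,*
$$\Pi_{K(C)}\Theta(x)=\Theta(\Pi_Cx).$$

*Proof.* Put $c:=\Pi_Cx$ and $u:=x-c$. As $C$ is a cone, $u\perp c$ and $\langle u,y\rangle\le0$ for all $y\in C$. Also $\|c\|<1$ and $\Theta(c)\in K(C)$, so we may assume that $u\ne0$.

The variable $Wu+\sqrt{1-\|x\|^2}\,Z$ is independent of $Wc$ and has variance $1-\|c\|^2$. Therefore $\mathbb E[\Theta(x)\mid Wc]=\Theta(c)$. Setting $r:=\Theta(x)-\Theta(c)$, we obtain $\langle r,\Theta(c)\rangle=0$.

Let $f=\varphi(Wc_1,\dots,Wc_n)$ be as in the definition of $K(C)$. Put
$$\zeta:=Wu,\qquad s_i:=\langle c_i,u\rangle/\|u\|^2\le0,\qquad\eta:=\big(Wc,\,W(c_1-s_1u),\dots,W(c_n-s_nu)\big).$$
Then $\zeta$ is independent of $\eta$, and $f$ is nonincreasing in $\zeta$. The function $r$ depends only on $(\zeta,Wc)$, is nondecreasing in $\zeta$, and satisfies $\mathbb E[r\mid\eta]=0$. Lemma 2.3 gives $\langle r,f\rangle\le0$. By density, $\langle r,f-\Theta(c)\rangle\le0$ for all $f\in K(C)$, which is the assertion. ∎

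## 5 Applications

**Monotone Iteration.** A map $F$ is **$\beta$-cocoercive**, where $\beta>0$, if
$$\langle F(x)-F(y),x-y\rangle\ge\beta\|F(x)-F(y)\|^2\quad\text{for all }x,y.$$
Equivalently, $\mathrm{id}-2\beta F$ is nonexpansive. Lipschitz gradients of convex functions are cocoercive by the Baillon–Haddad theorem (see Bauschke and Combettes (2017)).

For cocoercive maps, any additional solutions of the lifted problem are harmless, since they project to solutions of the original one. On domains of finite Gaussian width, this brings the problem fully within the scope of (B).

**Proposition 5.1.** *Let $C\subseteq H$ be closed and convex with $w(C)<\infty$, and let $F:H\to H$ be $\beta$-cocoercive. There are a weakly compact lift $K$ of $C$ along $W$ and a $\beta$-cocoercive, weakly order-Lipschitz map $\widehat F:\mathcal G\to\mathcal G$ such that $\widehat FW=WF$ and*
$$\mathrm{Sol}(C,F)=W^*\big(\mathrm{Sol}(K,\widehat F)\big).$$
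*If $f_0$ is the greatest element of $K$ and $f_{k+1}:=\Pi_K(f_k-2\beta\widehat F(f_k))$, then $(f_k)$ is decreasing, and $(W^*f_k)$ converges in norm to a point of $\mathrm{Sol}(C,F)$.*

*Proof.* Take $K$ from Theorem 3.1, let $S$ be a lift of $T:=\mathrm{id}-2\beta F$, and put $\widehat F:=(\mathrm{id}-S)/(2\beta)$. This map has the stated properties. By (A), $\Pi_K\circ S$ is a lift of $\Pi_C\circ T$, so Lemma 2.2 gives the equality of solution sets.

We have $f_0\succcurlyeq f_1$, and hence $f_k\succcurlyeq f_{k+1}$ for all $k$. A decreasing order bounded sequence in $\mathcal G$ converges in norm, and by continuity its limit is a fixed point of $\Pi_K\circ S$. ∎

**Projection Methods.** In a weakly compact convex sublattice, the iterates of a continuous order-preserving natural map converge in norm whenever the starting point is comparable with its image. This is the mechanism behind the isotone projection methods of Isac and Németh (1990). One might expect that convexity of the problem would remove the restriction on the starting point.

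Without order assumptions, norm convergence can fail. Hundal (2004) found a closed convex cone $C_1$ and a closed linear hyperplane $C_2$ in $\ell^2$, together with a point $x_0$, such that $(\Pi_{C_1}\Pi_{C_2})^kx_0$ does not converge in norm; see also Matoušková and Reich (2003). Theorem 3.1 transfers this example to closed convex sublattices, and it does the same for any other example involving only projections in a separable Hilbert space.

Theorem 4.2 gives more, since it keeps the whole example inside an order interval. Krengel and Lin (1987) constructed order-preserving nonexpansive operators whose ergodic averages fail to converge in norm. The maps below are metric projections onto weakly compact convex sublattices.

**Proposition 5.2.** *For a separable Hilbert lattice $X$, the following are equivalent:*

*(i) $X$ is purely atomic.*

*(ii) Whenever $K$ is a weakly compact convex sublattice and $F:X\to X$ is the 1-Lipschitz gradient of a convex function with $\mathrm{id}-F$ order-preserving, the iterates of $\Pi_K\circ(\mathrm{id}-F)$ converge in norm from every starting point.*

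*(iii) Whenever $K_1$ and $K_2$ are intersecting weakly compact convex sublattices, the iterates of $\Pi_{K_1}\circ\Pi_{K_2}$ converge in norm from every starting point.*

*Proof.* [(i)⇒(ii)] By (B), $K$ lies in an order interval and the natural map has a fixed point. Order intervals of a purely atomic Hilbert lattice are norm compact, so $K$ is norm compact. By the Baillon–Haddad theorem, the natural map is a composition of two firmly nonexpansive maps. Its iterates therefore converge weakly (Bauschke and Combettes (2017), Chapter 5), and compactness gives convergence in norm.

[(ii)⇒(iii)] Take $K:=K_1$ and $F:=\mathrm{id}-\Pi_{K_2}$. This map is the 1-Lipschitz gradient of $\frac12\operatorname{dist}(\cdot,K_2)^2$, and $\mathrm{id}-F$ is order-preserving by (A).

[(iii)⇒(i)] Suppose that $X$ is not purely atomic. With $H=\ell^2$, we may regard $\mathcal G$ as a closed vector sublattice of $X$. Let $C_1$, $C_2$ and $x_0$ be as in Hundal's example. Projections onto cones are positively homogeneous and do not increase norms. So we may assume that all the points $x_k:=(\Pi_{C_1}\Pi_{C_2})^kx_0$ lie in the open unit ball.

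The weakly compact convex sublattices $K(C_1)$ and $K(C_2)$ both contain $0$, and Theorem 4.2 gives
$$\big(\Pi_{K(C_1)}\Pi_{K(C_2)}\big)^k\,\Theta(x_0)=\Theta(x_k).$$
By (7), $\|\Theta(x_k)-\Theta(x_l)\|\ge\sqrt{2/\pi}\,\|x_k-x_l\|$. Hence $(\Theta(x_k))$ is not a Cauchy sequence, and (iii) fails. ∎
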